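# The limits of bias correction for frontier estimators when the intensity is not smooth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson process with intensity $\nu\lambda$ is observed below a frontier $y=g(x)$ in $\mathbb R^d$. When $g$ has a Lipschitz gradient, the rolling-ball estimator has error of order $\nu^{-2/(d+1)}$, and its standard bias corrections require $\lambda$ to be at least continuous. We determine how much bias can be removed without continuity. Suppose that $1\le\lambda\le\rho$, with $\nu$ and $\rho$ known, and that the variation of $\lambda$ in $y$ has a uniform bound, large enough to admit all monotone intensities. The dependence on $x$ is arbitrary. The minimax error for the volume under the frontier is then
$$\nu^{-2/(d+1)}\exp\{-(c+o(1))\sqrt{\log\nu}\},\qquad c=\frac2{d+1}\Big\{2(d-1)\log\frac{\sqrt\rho+1}{\sqrt\rho-1}\Big\}^{1/2}.$$
The same formula holds for mean efficiency when $d\ge4$. For $d\le3$, mean efficiency can be estimated with the same limit law as if the frontier were known. We also find the corresponding trade-off between bias and variance at a point, and treat every frontier smoothness up to two. Without the condition on variation, we determine $c$ to within a factor of two.

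*MSC:* primary 62G05; secondary 62C20, 60D05

*Keywords:* Bias correction; Chebyshev polynomial; Frontier; Mean efficiency; Minimax rate; Productivity analysis

## 1. Introduction

Estimators that envelop a point cloud are typically biased by an amount comparable with their total error. This matters most when the estimated frontier is averaged, as it is in computing a volume or the mean efficiency of an industry. Averaging reduces the stochastic error but leaves the bias in place.

Hall, Park and Turlach [7] showed that their rolling-ball estimator converges at rate $\nu^{-2/(d+1)}$ whenever the frontier has a Lipschitz gradient and the intensity is bounded away from zero. Their bias correction needs more. It substitutes a local estimate of intensity into the mean of a limit distribution, and so rests on continuity of the intensity at the frontier. Without continuity, the intensity in the thin layer that determines the bias need not resemble the intensity anywhere else. Locally that layer contains only a bounded number of points. One might therefore expect that the order of the bias cannot be reduced.

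We show that it can, and by how much. For intensities between known positive bounds, the minimax error of the volume is smaller than the pointwise rate by a factor $\exp(-\Theta(\sqrt{\log\nu}))$. The gain exceeds every power of $\log\nu$ and is less than every power of $\nu$. Our main result gives the exact constant in this exponent when the intensity also has bounded variation in the output direction. That class includes the monotone inefficiency densities considered by Banker [3], and unimodal ones, subject to the same bounds. It allows arbitrary dependence on the inputs.

For constant intensity the problem is well understood. For second-order or convex boundaries, the volume can be estimated at rate $\nu^{-(d+3)/(2d+2)}$; see Korostelev and Tsybakov [10], Baldin and Reiß [2], and Arias-Castro, Pateiro-López and Rodríguez-Casal [1]. Unbiased corrections are developed by Reiß and Selk [13] and Last and Molchanov [11]. Gayraud [6] treats unknown densities by kernel smoothing. It is observed in [1] that the correction given there falls back to the uncorrected rate for a non-uniform density, and unknown densities are left as an extension. Kneip, Simar and Wilson [9] show how bias destroys the central limit theorem for mean efficiency, and correct it assuming a continuously differentiable density. We know of no earlier determination of the minimax rate under the assumptions used here.

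Several of our tools are borrowed. Unbiased estimation of approximating polynomials, together with lower bounds by moment matching, comes from Lepski, Nemirovski and Spokoiny [12] and Cai and Low [4]. The closest use of Chebyshev polynomials is that of Wu and Yang [15], for the support size of a discrete distribution. Retaining fewer high-order terms at finer scales is in the spirit of Kerkyacharian and Picard [8] and Robins et al. [14]. The form of our bias–variance bound follows Derumigny and Schmidt-Hieber [5]. The main new step is to express the frontier, up to a small error, by rational functions of bounded degree whose denominators are averages over sets lying wholly inside the support. This is what makes the upper and lower constants agree.

The model and the ingredients of the method are in Section 2, the estimators in Section 3 and the theorems in Section 4. Proofs are in the appendix.

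## 2. Methodology

### 2.1. Model

Put $m=d-1\ge1$ and $U=[0,1]^m$. We observe a Poisson process $\{(X_i,Y_i)\}$ on $U\times\mathbb R$ with intensity $\nu f$, where
$$f(x,y)=\lambda(x,y)\,\mathbf 1\{0\le y\le g(x)\}.$$
Fix $\beta\in(0,2]$, $L>0$ and $\rho>1$. We suppose that $1\le g\le2$, and that for each $x\in U$ there is an affine function $\tau_x$ with
$$|g(x')-\tau_x(x')|\le L|x'-x|^\beta,\qquad x'\in U.\tag{2.1}$$
The second-order frontiers of [7] correspond to $\beta=2$, and Lipschitz frontiers are covered by $\beta=1$. The function $\lambda$ is measurable, with values in $[1,\rho]$. The numbers $\nu,\beta,L,\rho$ are known. Define
$$\alpha=\frac{\beta}{\beta+m},\qquad \kappa=\log\frac{\sqrt\rho+1}{\sqrt\rho-1},\qquad \beta_1=\min(\beta,1).$$
The usual pointwise rate is $\nu^{-\alpha}$. Besides $g(x)$, we wish to estimate the volume and the mean efficiency,
$$\mathcal V=\int_U g,\qquad \mu=\iint \frac{y}{g(x)}f(x,y)\,dx\,dy\Big/\iint f .$$

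Random labelling splits the data into three independent Poisson processes, each with intensity $\nu f/3$. We call them the pilot, correction and evaluation samples.

### 2.2. Pilot estimator

Divide $U$ into cubes of side $\ell_0$, and each cube into $3^m$ equal subcubes. Put $w=\ell_0^\beta$. Choose $\ell_0$ so that $\nu w\ell_0^m$ is asymptotic to a sufficiently large multiple of $\log\nu$. Then $w\asymp(\nu^{-1}\log\nu)^\alpha$. Let $\mathcal E$ be the event that over every subcube there is a pilot point with $Y_i\ge g(X_i)-w$. A union bound gives $P(\mathcal E^c)\le\nu^{-4}$.

For each cube $Q$, choose measurably an affine function $A_Q$ that lies above all pilot points over $Q$, and within $(1+2Lm)w$ of some pilot point over each subcube. If there is none, take $A_Q=3/2$.

An upper or lower bound for an affine function at one point of every subcube extends, by convexity, to the central subcube. Two-sided bounds there extend, up to a constant factor, to the $\ell_0$-neighbourhood of $Q$. In particular $A_Q$ is bounded on $Q$ by a constant.

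On $\mathcal E$ the function $\tau_z+Lmw$ qualifies, where $z$ is the centre of $Q$. Any qualifying function is at least $g-w$ at some point of each subcube, and at most $g+(1+2Lm)w$ at some point of each subcube. Applying the preceding remark to $A_Q-\tau_z$ shows that, on $\mathcal E$,
$$|A_Q-g|\le C_0w\quad\text{on }B(x,\ell_0)\cap U,\quad\text{for all }x\in Q.\tag{2.2}$$
Here $C_0$ depends only on $m,\beta,L$. We take it to be an integer, at least $3+2Lm^\beta$. For $x\in Q$, write $\tilde g(x)=A_Q(x)$.

### 2.3. Bias correction

A *plate* is a thin region between two parallel hyperplanes, lying over a ball in $U$. For a plate $P$, let $\theta(P)$ be the average of $f$ over $P$. We call $P$ *empty* if $\theta(P)=0$, and *full* if it lies inside the support. A full plate has $\theta(P)\in[1,\rho]$.

Polynomials in plate averages have unbiased estimators. For plates $P_1,\dots,P_k$, not necessarily distinct, put $u_l=\nu|P_l|/3$ and
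$$Z=\sum\prod_{l=1}^k u_l^{-1}\mathbf 1\{\xi_l\in P_l\},$$
where the sum is over ordered $k$-tuples of distinct points of the correction sample. By the Mecke formula,
$$EZ=\prod_l\theta(P_l),\qquad EZ^2\le(k+1)^k\rho^{2k}\prod_l\max(1,u_l^{-1}).\tag{2.3}$$
To obtain the inequality, expand $Z^2$ according to the points shared by the two tuples. There are at most $(k+1)^k$ patterns. A shared point, in positions $l$ and $l'$, contributes at most $\rho(u_lu_{l'})^{-1/2}$. An unshared point contributes at most $\rho$.

Reciprocals of averages over full plates can be approximated by polynomials. Let $T_k$ be the Chebyshev polynomials and put $z(\theta)=(\rho+1-2\theta)/(\rho-1)$, so that $z(0)=\cosh\kappa$. The generating function of the $T_k$ gives
$$\frac1\theta=\sum_{k\ge0}a_kT_k(z(\theta)),\qquad 1\le\theta\le\rho,$$
where $a_0=\rho^{-1/2}$ and $a_k=2\rho^{-1/2}e^{-\kappa k}$ for $k\ge1$. Truncate a product of these series at *total* degree $K\ge1$:
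$$R_K(\theta_1,\dots,\theta_s)=\sum_{k_1+\dots+k_s\le K}\ \prod_{l=1}^s a_{k_l}T_{k_l}(z(\theta_l)).$$
Then
$$\big|R_K-(\theta_1\cdots\theta_s)^{-1}\big|\le CK^se^{-\kappa K}\quad\text{on }[1,\rho]^s.\tag{2.4}$$
The absolute values of the coefficients of $R_K$ sum to at most $C^K$. In both statements $C$ depends only on $s$ and $\rho$. Thus a fixed number of reciprocals can be approximated at the same exponential rate as one.

The following heuristic explains the rate. A feature of the frontier with depth $\nu^{-\alpha}e^{-s}$ has room for about $e^{-s/\alpha}$ points. A polynomial of degree $K$ at that scale inflates the variance by about $e^{Ks/\alpha}$. If inflation by a factor $V$ is tolerable, we can afford $K=\alpha s^{-1}\log V$. The remaining bias is about $\nu^{-\alpha}e^{-s-\kappa K}$. At the least favourable $s$, the exponent $s+\kappa K$ equals $2(\kappa\alpha\log V)^{1/2}$.

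## 3. Algorithm

Let $J$ be a fixed positive integer and $M$ a large integer. Put
$$t=J\log M,\qquad \delta_j=wM^{-j},\qquad \ell_j=\delta_j^{1/\beta}\qquad(0\le j\le J).$$
Within distance $\ell_0$ of the boundary of $U$ we take $\hat g=\tilde g$. Now fix any other point $x$, and let $A_0$ be the pilot function of its cube.

### 3.1. Correction for intensities of bounded variation

The correction tracks both the height and the slope of the frontier through $J$ successively finer scales. At each scale it positions a hyperplane by means of $d$ contact heights, much as $d$ contact points determine an equilibrium face in [7].

Let $\Sigma_j$ be a regular simplex with centre $x$ and inradius $\ell_j$, so that its vertices are at distance $m\ell_j$ from $x$. Put $p=3/\beta_1$ and $I=(C_0+1)M$.

Consider a level $j<J$, an affine function $A$ and a vertex $v$ of $\Sigma_{j+1}$. With $\epsilon=\delta_jM^{-2}$, let $\theta_k$ be the average of $f$ over
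$$P_k=\{(x',y):|x'-v|\le\ell_jM^{-p},\ k\epsilon<y-A(x')\le(k+1)\epsilon\},$$
for $-(I+2)M\le k\le(I+4)M$. Define
$$q_i=\frac1M\sum_{k=iM}^{(i+1)M-1}\frac{\theta_k}{\theta_{k-3}},$$
and, for $|i|\le I$,
$$\pi_i=\big\{(1-q_{i+1})^{J+1}-(1-q_i)^{J+1}\big\}\,
\frac{\theta_{(i-2)M}-\theta_{(i+4)M}}{\theta_{(i-2)M}}.\tag{3.1}$$
The first factor selects the heights at which the support ends. The second equals one at those heights, and will control the approximation error at all other heights.

When the powers in (3.1) are expanded, the constant terms cancel. Hence $\pi_i$ is a linear combination of fractions
$$\frac{(\theta_{(i-2)M}-\theta_{(i+4)M})\,\theta_{k_1}\cdots\theta_{k_s}}
{\theta_{(i-2)M}\,\theta_{k_1-3}\cdots\theta_{k_s-3}},
\qquad 1\le s\le J+1,\quad iM\le k_l<(i+2)M,\tag{3.2}$$
with absolute coefficients summing to at most $2^{J+2}$. A fraction with zero numerator is interpreted as zero.

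A *step* from $A_j$ chooses an index $i(v)\in[-I,I]$ at each vertex $v$ of $\Sigma_{j+1}$. It leads to the affine function determined by
$$A_{j+1}(v)=A_j(v)+i(v)\delta_{j+1}.$$
Its weight is the product of the $d$ numbers $\pi_{i(v)}$, computed with $A=A_j$. A *path* is a sequence of steps starting from $A_0$, and its weight $\Pi$ is the product of their weights. Put
$$D_j=\sum_{\text{paths of }j+1\text{ steps}}\Pi\,\{A_{j+1}(x)-A_j(x)\}.\tag{3.3}$$

Multiply out (3.3) using (3.2). Every resulting fraction has at most $dJ(J+2)$ factors in its numerator and in its denominator. Replace the reciprocal of the whole denominator by $R_{K_j}$, where
$$K_j=\lceil\kappa^{-1}(J-j)\log M\rceil.$$
This gives a polynomial $\tilde D_j$ in plate averages. Its plates and coefficients depend on the data only through $A_0$. Let $\hat D_j$ be its unbiased estimator, formed monomial by monomial as in (2.3). The corrected estimator is
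$$\hat g(x)=A_0(x)+\sum_{j=0}^{J-1}\hat D_j.\tag{3.4}$$

### 3.2. Correction for intensities that are only bounded

Let $c_0>0$ be a sufficiently small constant, depending on $m,\beta,L$. For $1\le j\le J$, let $\theta_j(y)$ be the average of $f$ over
$$\{(x',y'):|x'-x|\le c_0\ell_0M^{-j/\beta_1},\ \ y+\delta_j<y'-A_0(x')\le y+2\delta_j\}.$$
Put $K=\lceil\kappa^{-1}\log M\rceil$ and $F(\theta)=T_K(z(\theta))/\cosh(\kappa K)$. In this case $\hat g(x)$ is obtained from
$$A_0(x)+C_0w-\int_{-C_0w}^{C_0w}\prod_{j=1}^JF(\theta_j(y))\,dy\tag{3.5}$$
by replacing the integrand with its unbiased estimator.

### 3.3. Estimating averages

With either correction, let $\hat{\mathcal V}$ be $\int_U\hat g$, truncated to $[1,2]$.

To estimate mean efficiency, put $\bar g=\max(\tilde g,\frac12)$ and
$$\hat\gamma=\bar g^{-1}-\bar g^{-2}(\hat g-\bar g).$$
Give each evaluation point the score $Y_i\hat\gamma(X_i)$. Rotate the roles of the three samples, so that all $n$ observations receive a score. Let $\hat\mu$ be the mean score, truncated to $[0,1]$. We shall compare it with the infeasible estimator
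$$\bar\mu=n^{-1}\sum_i Y_i/g(X_i).$$
Both are taken to be zero if $n=0$.

## 4. Theoretical properties

For $\rho-1\le H\le\infty$, let $\mathcal C(H)$ be the class of pairs $(g,\lambda)$ described in Section 2.1 for which
$$\text{the total variation of }y\mapsto\lambda(x,y)\text{ is at most }H\text{ for every }x.\tag{4.1}$$
Monotone intensities satisfy this with $H=\rho-1$, and unimodal ones with $H=2(\rho-1)$. The estimators do not use the value of $H$.

Write $E'$ for expectation conditional on the pilot sample. Constants $C$ may depend on $J$ and on the class, but not on $\nu$, $M$, $x$, $g$ or $\lambda$.

**Theorem 4.1.** *Let $H<\infty$, use the correction (3.4), and put $a=1/(4\kappa\alpha)$. There is a constant $C_1$, not depending on $J$, with the following property. For fixed $J$ and all sufficiently large $\nu$ and $M$, uniformly over $\mathcal C(H)$ and over $x$ at distance more than $\ell_0$ from the boundary of $U$,*
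$$|E'\hat g(x)-g(x)|\le t^Cwe^{-t}\quad\text{on }\mathcal E,\tag{4.2}$$
*and, for every pilot sample,*
$$E'\{\hat g(x)-\tilde g(x)\}^2\le w^2\exp\{(a+C_1/J)t^2\}.\tag{4.3}$$
*The correction (3.5) satisfies the same bounds over $\mathcal C(\infty)$, with $a=(1+m/\beta_1)/(2\kappa)$.*

The first value of $a$ cannot be improved. Fix an interior point $x$ of $U$. Let $b_\nu(V)$ be the infimum of
$$\sup_{\mathcal C(H)}|ET-g(x)|$$
over all estimators $T$ satisfying $\sup_{\mathcal C(H)}\operatorname{var}T\le V\nu^{-2\alpha}$.

**Theorem 4.2.** *Let $\rho-1\le H<\infty$. Suppose that $V\le\nu$ and $\log V/(\log\log\nu)^2\to\infty$. Then*
$$b_\nu(V)=\nu^{-\alpha}\exp\big\{-(2+o(1))(\kappa\alpha\log V)^{1/2}\big\}.$$

An average over $U$ combines about $\nu^{1-\alpha}$ independent local estimates, so it can absorb variance inflation of that order. This leads to the main result. Let $\mathcal R_\nu(\mathcal V)$ and $\mathcal R_\nu(\mu)$ denote minimax root mean squared errors over $\mathcal C(H)$.

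**Theorem 4.3.** *Let $\rho-1\le H<\infty$. For every $d\ge2$ and $0<\beta\le2$,*
$$\mathcal R_\nu(\mathcal V)=\nu^{-\alpha}\exp\big\{-(2+o(1))\big(\kappa\,\alpha(1-\alpha)\log\nu\big)^{1/2}\big\}.\tag{4.4}$$
*If $d>\beta+1$, the same formula holds for $\mathcal R_\nu(\mu)$. If $d\le\beta+1$, then $J$ and $M$ can be chosen so that*
$$\sup_{\mathcal C(H)}E(\hat\mu-\bar\mu)^2=o(\nu^{-1}).$$
*In that case, for each fixed $(g,\lambda)$, the variable $n^{1/2}(\hat\mu-\mu)$ is asymptotically normal with mean zero and variance $\operatorname{var}\{Y/g(X)\}$, where $(X,Y)$ has density proportional to $f$.*

Taking $\beta=2$ gives the formula in the abstract. The normal limit includes the critical case $d=3$, in which the uncorrected error is itself of order $\nu^{-1/2}$.

The lower bounds use only intensities that are non-decreasing in $y$. They use only increasing frontiers if $\beta\ge1$, and only increasing concave frontiers if $\beta=2$. Thus Theorems 4.2 and 4.3 are unchanged if, for those values of $\beta$, these shape restrictions of productivity analysis are added to the class.

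**Theorem 4.4.** *Let $H=\infty$. The lower bounds in Theorems 4.2 and 4.3, and the assertions for $d\le\beta+1$, remain true. The upper bounds hold with the constant $2$ in the exponent replaced by*
$$\zeta=\Big\{\frac{2(1+m/\beta)}{1+m/\beta_1}\Big\}^{1/2}>1.$$

We have not determined the exact constant when $H=\infty$. All these results are asymptotic, and we make no claim about performance at moderate sample sizes.

## Appendix A

### A.1. Proof of Theorem 4.1

We begin with (3.4). Steps 1–4 take place on $\mathcal E$.

Call an affine function $A$ *admissible* at level $j$ if $A\le g+C_0\delta_j$ on $B(x,\ell_j)$. Call it *accurate* if $|A-g|\le C_0\delta_j$ there. By (2.2), $A_0$ is accurate.

Along every path,
$$|A_{j+1}-A_j|\le(C_0+1)\delta_j\quad\text{on }\Sigma_{j+1}.\tag{A.1}$$
The plates of level $j$ lie over $B(x,\ell_j)$. Hence all plates are within vertical distance $Cw$ of the frontier, and so lie above $y=0$. In that region $f$ has variation at most $H+\rho$ on each vertical line. The plates in a stack are vertical translates of one another. Averaging over vertical lines therefore gives, for every stack,
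$$\sum_k|\theta_{k+1}-\theta_k|\le H+\rho.\tag{A.2}$$

*Step 1. At most three plates in a stack are neither full nor empty.* Let $A$ be admissible at level $j$, and let $v$ be a vertex of $\Sigma_{j+1}$. Put
$$D=g(v)-A(v),\qquad k^*=\lfloor D/\epsilon\rfloor,\qquad i^*=\lfloor D/\delta_{j+1}\rfloor=\lfloor k^*/M\rfloor.$$
We claim that, among the plates in use,
$$P_k\text{ is full if }k\le k^*-2,\qquad P_k\text{ is empty if }k\ge k^*+2.\tag{A.3}$$

For large $M$ we have $B(v,\ell_j/2)\subset B(x,\ell_j)$. On the smaller ball the affine function $\tau_v-A$ is at least $-(C_0+L)\delta_j$, and at its centre it equals $D$. Thus
$$|\nabla(\tau_v-A)|\le2\{D+(C_0+L)\delta_j\}/\ell_j.$$
Since $p\ge3$ and $p\beta\ge3$, it follows from (2.1) that
$$|g-A-D|\le C(|D|+\delta_j)M^{-3}\quad\text{on }B(v,\ell_jM^{-p}).$$
Admissibility gives $D\ge-C_0\delta_j$. If $D\le2(C_0+3)\delta_j$, the last bound is at most $\epsilon$ for large $M$, and (A.3) follows. Otherwise $g-A\ge D/2>(C_0+3)\delta_j$ on this ball. Then every plate in use is full and has $k\le k^*-2$, so (A.3) again holds.

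*Step 2. The denominators come from full plates.* Keep $A$ admissible, and suppose that the numerator of (3.2) is non-zero. By (A.3), each $k_l\le k^*+1$. Therefore each $P_{k_l-3}$ is full. Also $i\le i^*+1$, so $P_{(i-2)M}$ is full.

If $i(v)\le i^*(v)+1$ at every vertex, the next function $A'$ satisfies $A'(v)\le g(v)+\delta_{j+1}$. Comparison with $\tau_x$ on the simplex gives
$$A'\le g+(1+2Lm^\beta)\delta_{j+1}\quad\text{on }B(x,\ell_{j+1}).$$
So $A'$ is admissible at level $j+1$. Induction along a path now shows that every fraction in the expansion of $D_j$ either has zero numerator, or has all its denominator factors in $[1,\rho]$. In particular $D_j$ is well defined, and only paths of admissible functions contribute to it.

Call an index *regular* if $i^*-2\le i\le i^*+1$. If all the indices of a step are regular, then $|A'(v)-g(v)|\le3\delta_{j+1}$ at every vertex. The same comparison shows that $A'$ is accurate.

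*Step 3. The rational expression recovers the frontier.* For admissible $A$, (A.3) gives $0\le q_i\le\rho$, and $q_i=0$ for $i\ge i^*+2$. For $i\le i^*-2$, all the plates in $q_i$ are full, so (A.2) gives
$$|1-q_i|\le3(H+\rho)/M.$$
The last factor of (3.1) equals one at regular indices, and is bounded by $\rho$ in absolute value at smaller indices. Consequently
$$|\pi_i|\le C,\qquad\sum_{i\text{ not regular}}|\pi_i|\le CM^{-J}.\tag{A.4}$$
If $A$ is accurate, then $|i^*|\le C_0M$, so all four regular indices belong to $[-I,I]$. Their weights telescope:
$$\sum_{i\text{ regular}}\pi_i=1-(1-q_{i^*-2})^{J+1}=1+O(M^{-J}).\tag{A.5}$$

Let $S_j$ be the sum of $\Pi\{A_j(x)-g(x)\}$ over paths of $j$ steps whose indices are all regular. There are at most $4^{dJ}$ such paths, and they end in accurate functions. Hence $|S_j|\le C\delta_j$. By (A.4), the other paths have total absolute weight $O(M^{-J})$. Using (A.1) and (A.5), we find that
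$$D_j=S_{j+1}-S_j+O(wM^{-J}).$$
Since $S_0=A_0(x)-g(x)$ and $\delta_J=wM^{-J}=we^{-t}$,
$$\Big|A_0(x)+\sum_{j<J}D_j-g(x)\Big|\le Cwe^{-t}.\tag{A.6}$$

*Step 4. Polynomial approximation.* For any stack, (A.2) implies
$$\sum_i|\theta_{(i-2)M}-\theta_{(i+4)M}|\le6(H+\rho).$$
Thus the sum of $|\text{coefficient}\times\text{numerator}|$, over all $i$ and all fractions (3.2), is at most $C$. This bound does not depend on $M$, or on the affine function defining the stack.

Sum successively over the steps of a path, starting with the last, and use (A.1). The corresponding sum for $D_j$ is then at most $C\delta_j$. By Step 2 and (2.4),
$$|\tilde D_j-D_j|\le C\delta_jK_j^Ce^{-\kappa K_j}\le t^Cwe^{-t}.$$
Together with (A.6) and $E'\hat D_j=\tilde D_j$, this proves (4.2).

*Step 5. Second moment.* Here we use only $0\le f\le\rho$. The polynomial $\tilde D_j$ has degree at most $K_j+C$, and its absolute coefficients sum to at most $we^{Ct}$. We have $\delta_j\ell_j^m=w\ell_0^mM^{-j/\alpha}$ and $\nu w\ell_0^m\to\infty$. Hence every plate occurring in $\tilde D_j$ satisfies
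$$\nu|P|/3\ge M^{-j/\alpha-2-pm}.$$
By (2.3) and Minkowski's inequality,
$$\log\frac{E'\hat D_j^2}{w^2}\le K_j\Big(\frac j\alpha+2+pm\Big)\log M+Ct\log t
\le\frac{t^2}{\kappa}\Big(\frac1{4\alpha}+\frac{2+pm}J\Big)+Ct\log t,$$
where we used $j(J-j)\le J^2/4$. For large $M$ the last term is at most $t^2/J$. Summing over $j$ proves (4.3).

*Step 6. The correction (3.5).* Work on $\mathcal E$, and put $D=g(x)-A_0(x)$. By (2.1) and (2.2), $|\nabla(\tau_x-A_0)|\le(2C_0+L)w/\ell_0$. If $c_0$ is small enough, it follows that $|g-A_0-D|\le\delta_j$ over the base of the $j$th plate. That plate is therefore empty if $y\ge D$, and full if $y\le D-3\delta_j$.

We have $F(0)=1$, $|F|\le1$ on $[0,\rho]$, and $|F|\le2/M$ on $[1,\rho]$. The product in (3.5) thus equals one for $y\ge D$. Its absolute value never exceeds one, and is at most $(2/M)^{J-j+1}$ for $y\le D-3\delta_j$. So (3.5) differs from $g(x)$ by at most
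$$3\delta_J+C\sum_{j=1}^J\delta_{j-1}M^{-(J-j+1)}\le Cwe^{-t}.$$

For any pilot sample, the $j$th plate has $\nu|P|/3\ge M^{-j(1+m/\beta_1)}$, and it occurs at most $K$ times in each monomial. The absolute coefficients of the integrand sum to at most $e^{Ct}$. By (2.3),
$$\log\frac{E'(\hat g-\tilde g)^2}{w^2}\le K\Big(1+\frac m{\beta_1}\Big)\frac{J(J+1)}2\log M+Ct\log t.$$
This gives (4.3) with the second value of $a$. ∎

### A.2. Proof of Theorem 4.2

*Upper bound.* Fix $J$, and take the largest $M$ for which
$$\{a+(C_1+1)/J\}\,t^2\le\log V.\tag{A.7}$$
Then $t/\log\log\nu\to\infty$, and the right side of (4.3) is at most $w^2Ve^{-t^2/J}$. The pilot is bounded and $P(\mathcal E^c)\le\nu^{-4}$. Therefore, for large $\nu$,
$$\operatorname{var}\hat g(x)\le C(w^2+w^2Ve^{-t^2/J}+\nu^{-4})\le V\nu^{-2\alpha}.$$
The event $\mathcal E^c$ contributes $O(\nu^{-3})$ to the bias. By (4.2), the bias is at most $\nu^{-\alpha}e^{-(1+o(1))t}$. As $J$ is arbitrary and $a^{-1/2}=2(\kappa\alpha)^{1/2}$, the upper bound follows.

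*Lower bound.* Fix $\eta>0$, and put
$$s=(\kappa\alpha\log V)^{1/2},\qquad h^\beta=\nu^{-\alpha}e^{-s},\qquad K=\lceil(1+\eta)s/\kappa\rceil.$$

Let $\vartheta_0,\dots,\vartheta_K\in[1,\rho]$ be defined by $z(\vartheta_l)=\cos(l\pi/K)$. Lagrange interpolation gives numbers $c_l$ such that $q(0)=\sum c_lq(\vartheta_l)$ for every polynomial $q$ of degree at most $K$. The sign of $c_l$ is $(-1)^l$. Taking $q=T_K\circ z$ shows that $\sum|c_l|=\cosh(\kappa K)$.

Consider the signed measure with mass $1$ at $0$ and mass $-c_l$ at $\vartheta_l$. Normalise its positive and negative parts to be probability measures, $\Gamma_1$ and $\Gamma_0$ respectively. They have the same moments up to order $K$. The measure $\Gamma_0$ is supported on $[1,\rho]$, while $\Gamma_1$ is supported on $\{0\}\cup[1,\rho]$ and has an atom at zero of size
$$p_0=\frac2{1+\cosh(\kappa K)}\ge e^{-\kappa K}.$$

Let $g_0(x')=\frac32+b\sum_lx'_l(3-x'_l)$. Take a smooth function $\phi\ge0$, supported in $(-\frac12,\frac12)^m$, with $\phi(0)=1$. Put $\psi(x')=b'h^\beta\phi((x'-x)/h)$. We call the region between $g_0-\psi$ and $g_0$ a *pit*.

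For $\vartheta\in\{0\}\cup[1,\rho]$, let $f$ equal $1$ for $0\le y\le g_0-\psi$, equal $\vartheta$ in the pit, and vanish elsewhere. The frontier is $g_0-\psi$ if $\vartheta=0$, and $g_0$ otherwise. If first $b$ and then $b'$ are chosen small enough, all these models belong to $\mathcal C(\rho-1)$. They also have the shape properties stated after Theorem 4.3.

Let $u=\nu\int\psi$, so that $u\le Ce^{-s/\alpha}$. If $N_0$ is the number of points in the pit, the likelihood ratio with respect to the model $\vartheta=1$ is
$$\Lambda_\vartheta=e^{-u(\vartheta-1)}\vartheta^{N_0},$$
with $0^0=1$. Under that model, $E\Lambda_\vartheta\Lambda_{\vartheta'}=\exp\{u(\vartheta-1)(\vartheta'-1)\}$. Put $\bar\Lambda_i=\int\Lambda_\vartheta\,d\Gamma_i$. Expanding the exponential and using the matching moments gives, for large $\nu$,
$$E(\bar\Lambda_1-\bar\Lambda_0)^2\le4\sum_{k>K}\frac{(u\rho^2)^k}{k!}\le V^{-1-\eta/2}.\tag{A.8}$$
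The last inequality holds because $Ks/\alpha\ge(1+\eta)\log V$ and $K=O(\sqrt{\log V})$.

Let $T$ satisfy the variance constraint. By (A.8) and the Cauchy–Schwarz inequality, its means under the two mixtures differ by at most $\nu^{-\alpha}V^{-\eta/4}$. The prior means of $g(x)$ differ by
$$b'h^\beta p_0\ge b'e^{-\kappa}\nu^{-\alpha}e^{-(2+\eta)s},\tag{A.9}$$
which is of larger order. The maximal bias of $T$ is therefore at least a quarter of (A.9), for large $\nu$. Since $\eta$ is arbitrary, the theorem follows. ∎

### A.3. Proof of Theorem 4.3

Throughout, take $V=\nu^{1-\alpha}$.

*Upper bounds.* Choose $M$ by (A.7), and condition on a pilot sample in $\mathcal E$. The variables $\hat g(x)$ and $\hat g(x')$ are independent if $|x-x'|>2\ell_0$. The uncorrected strip along the boundary of $U$ has measure $O(\ell_0)$, and the error there is $O(w)$. Hence, for any bounded weight $\omega$ that does not depend on the correction sample,
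$$E'\Big\{\int(\hat g-g)\omega\Big\}^2\le C\|\omega\|_\infty^2\big\{(t^Cwe^{-t}+w\ell_0)^2+\ell_0^mw^2Ve^{-t^2/J}\big\}.$$
Since $\ell_0^mV\le C\log\nu$, the expression in braces on the right is at most
$$\nu^{-2\alpha}e^{-(2+o(1))t}.\tag{A.10}$$
Take $\omega=1$. Truncation makes the contribution of $\mathcal E^c$ negligible. As $J$ is arbitrary, we obtain the upper bound in (4.4).

For mean efficiency, put $e=\hat\gamma-1/g$. On $\mathcal E$,
$$e=-\tilde g^{-2}(\hat g-g)+O(w^2),$$
where the remainder depends only on the pilot. Let $W=3\nu^{-1}\sum Y_ie(X_i)$, summed over the evaluation sample. The Poisson mean and variance formulas give
$$E'W^2\le E'\Big\{\int e(x)\int yf(x,y)\,dy\,dx\Big\}^2+C\nu^{-1}\int E'e(x)^2\,dx.$$
Both terms satisfy the bound (A.10), the second because $\nu^{-1}\le\ell_0^m$.

Before truncation, $\hat\mu-\bar\mu$ is $\nu/n$ times the average of the three versions of $W$. Also $n\ge\nu/2$ except with exponentially small probability. Hence $E(\hat\mu-\bar\mu)^2$ satisfies (A.10).

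If $d>\beta+1$, then $\alpha<\frac12$, and $E(\bar\mu-\mu)^2=O(\nu^{-1})$ is negligible. If $d\le\beta+1$, then $\alpha\ge\frac12$, and (A.10) is $o(\nu^{-1})$. The normal limit then follows from the ordinary central limit theorem for $\bar\mu$, conditional on $n$.

*Lower bounds.* Place $N\asymp h^{-m}=Ve^{sm/\beta}$ pits, of the kind constructed in Section A.2, over disjoint cubes. Under prior $i$, give them independent values with distribution $\Gamma_i$. For small enough $b'$, the resulting models again lie in $\mathcal C(\rho-1)$ and have the stated shape properties.

Because $\Gamma_0$ is supported on $[1,\rho]$, we have $\bar\Lambda_0\ge e^{-u\rho}$. By (A.8), the chi-squared divergence between the two mixtures is at most $CV^{-1-\eta/2}$ for one pit. For the whole process it is at most
$$(1+CV^{-1-\eta/2})^N-1\longrightarrow0.$$
So the total variation distance between the two mixtures tends to zero.

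Let $N_*$ be the number of pits with value zero. Under prior $0$ it vanishes. Under prior $1$ it is binomial with mean $Np_0\to\infty$. Since $\mathcal V=\int g_0-N_*\int\psi$, the volumes under the two priors are separated by a constant multiple of $h^\beta p_0$, with probability tending to one.

The numerator of $\mu$ is
$$\iint\frac y{g_0}f+\iint y\Big(\frac1g-\frac1{g_0}\Big)f.$$
The first term, like the denominator of $\mu$, is affine in the pit values. Each therefore has the same mean under both priors, and has standard deviation $O(h^{\beta+m/2})=o(h^\beta p_0)$. The second term is zero under prior $0$, and is at least a constant multiple of $N_*h^{\beta+m}$ under prior $1$. The denominator lies in $[1,2\rho]$. Thus the values of $\mu$ are also separated by a constant multiple of $h^\beta p_0$, with probability tending to one.

An estimator of either quantity with maximal root mean squared error $o(h^\beta p_0)$, along any subsequence, would distinguish the two mixtures. This is impossible. Now use (A.9) and let $\eta\downarrow0$. ∎

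### A.4. Proof of Theorem 4.4

The lower bounds hold because $\mathcal C(\rho-1)\subset\mathcal C(\infty)$. The upper-bound arguments in Sections A.2 and A.3 use the correction only through (4.2), (4.3) and its dependence on points within distance $\ell_0$. They therefore apply to (3.5), with $a=(1+m/\beta_1)/(2\kappa)$. For this value, $a^{-1/2}=\zeta(\kappa\alpha)^{1/2}$. ∎
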